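# Infinite-Width Limit of Attention on Long Sequences: Sharp Thresholds via Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakai, Karakida and Imaizumi showed that a randomly initialized attention layer with finitely many heads has a hierarchical Gaussian infinite-width limit when the sequence length $s$ is constant. We determine how fast $s$ may grow before this law fails. For head dimension $d$ and inverse temperature at most $\beta$, the worst-case error of any fixed number of outputs against smooth test functions has exact order $\min\{1,\Lambda^2/d\}$, where $\Lambda=1+\min\{\beta^2,\log s\}$. The constants do not depend on the number of heads. In their architecture of width $n$, the law therefore holds uniformly over inputs and temperatures if and only if $s=\exp(o(\sqrt n))$. The lower bound comes from a first-order phase transition between repeated and rare tokens. The upper bound comes from a Gaussian comparison inequality that needs no nondegeneracy assumption. In total variation the thresholds are polynomial, even at bounded inverse temperature: one output needs exactly $d\gg\sqrt{\min\{s,n\}}$, and two outputs need exactly $d\gg s$.

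## 1 Introduction

Infinite-width limits replace a random network by a distribution that is easier to analyze. For attention, Gaussian limits are available under $1/n$-scaling [Yan19] or with infinitely many heads [HBSN20]. Sakai, Karakida and Imaizumi [SKI25] treated the standard $1/\sqrt n$-scaling with finitely many heads. In their limit the scores are Gaussian, and the outputs are Gaussian given the scores.

Their theorem keeps the sequence length constant, and they leave growing lengths open. The question matters because contexts are usually much longer than the head dimension $d$. The score matrix then has rank at most $d$, so it need not resemble its Gaussian limit. Moreover, long-context theory lets the scale of the scores grow like $\sqrt{\log s}$ or $\log s$ [GG25, CLPR25]. A useful extension should therefore be uniform in this scale.

In this study, we find how far the limit law extends and construct inputs on which it extends no further. Our contributions are the following.

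- *Exact worst-case rate*: We prove matching bounds in the head dimension, the sequence length and the temperature (Theorem 3.1). Over all temperatures, the law is valid exactly when $d\gg\log^2s$. The lower bound uses tokens of equal norm and is visible in the variance of one output.
- *Exact thresholds in total variation*: We show that one output and two outputs have different polynomial thresholds (Theorem 3.2).
- *Comparison through log-concavity*: We bound two derivatives of a softmax expectation with respect to the Gaussian covariance, at the cost of one logarithm per derivative (Proposition A.3). The bound is uniform in the dimension, the temperature and the geometry of the tokens.

### 1.1 Related Works

Zhu and Li [ZL26] extend the limit of [SKI25] to deep Transformers. Their master theorem is qualitative and keeps $s$ fixed. Agazzi, Mosig García and Trevisan [AMT26] prove quantitative limits for Tensor Programs, which cover attention with $1/n$-scaling but not $1/\sqrt n$-scaling. For $s$ proportional to the width, [HCK25, HK26] find the limiting spectrum of attention with orthogonal tokens and fixed temperature. Brennan, Bresler and Huang [BBH21] determine when blocks of a Wishart matrix, such as the score matrix of orthogonal tokens, are Gaussian in total variation. We know of no earlier sharp threshold for the output law over general inputs.

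Our main example builds on Derrida's random energy model [Der81], which Giorlandino and Goldt [GG25] applied to attention at initialization. The query norm also acts as a random temperature in [Yan26], for Gaussian tokens in fixed dimension. Park [Par26] uses random energy models with grouped and singleton keys to study retrieval. These works do not compare finite and infinite width.

Gaussian comparison bounds with logarithmic dependence on the number of coordinates appear in [CCK15]. The closest estimate to ours is a nuclear-norm bound on the second moments of Gaussian selection probabilities in [IO], which is of the same type as our first-derivative bound. The rate $1/d$ also requires a second derivative. For this we use the method by which Cordero-Erausquin, Fradelizi and Maurey [CFM04] proved the (B) conjecture.

## 2 Preliminary

### 2.1 Notation and Setup

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\partial_h$ for the derivative in direction $h$. Constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

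**Inputs.** The tokens $x^1,\dots,x^s\in\mathbb R^n$ are deterministic, and $\xi_j=x^j/\sqrt n$ satisfies $\|\xi_j\|\le1$. Random bounded inputs that are independent of the layer are covered by conditioning and rescaling.

**Multi-head attention.** There are $H$ heads of dimension $d\le n$. The matrices $W^{Q,a},W^{K,a},W^{V,a}\in\mathbb R^{d\times n}$ have $N(0,1/n)$ entries, and $W^{O,a}\in\mathbb R^{n\times d}$ has $N(0,1/d)$ entries. All entries are independent. We set
$$
p^{(a)}_{i,j}=\frac{\beta_a}{\sqrt d}(W^{Q,a}x^i)^\top W^{K,a}x^j,\qquad
y^i=\frac1{\sqrt H}\sum_{a=1}^H\sum_{j=1}^s\mathrm{SoftMax}_j(p^{(a)}_{i,\cdot})\,W^{O,a}W^{V,a}x^j .
$$
The inverse temperature $\beta_a>0$ is the product $\sigma_{W^{Q,a}}\sigma_{W^{K,a}}$ in the notation of [SKI25]. Their theorem concerns $d=n$, and their low-rank experiments concern $d=n/H$.

### 2.2 Limiting Distribution at Fixed Length

**Definition 2.1** (Limiting distribution [SKI25]). Let $\mathring p^{(a)}\in\mathbb R^{s\times s}$ and $\tilde v_a\in\mathbb R^s$, for $a\in[H]$, be independent centered Gaussian arrays with
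$$
\mathrm{Cov}(\mathring p^{(a)}_{i,j},\mathring p^{(a)}_{i',j'})=\beta_a^2\langle\xi_i,\xi_{i'}\rangle\langle\xi_j,\xi_{j'}\rangle,\qquad
\mathrm{Cov}(\tilde v_{a,j},\tilde v_{a,j'})=\langle\xi_j,\xi_{j'}\rangle .
$$
Define $Z^{y^i}=H^{-1/2}\sum_{a,j}\mathrm{SoftMax}_j(\mathring p^{(a)}_{i,\cdot})\,\tilde v_{a,j}$.

For constant $s$, $H$ and $\beta_a$, [SKI25] shows that a coordinate of $(y^1,\dots,y^s)$ converges to this law, with the limiting Gram matrix of the inputs. We use the exact Gram matrix, so every error below is caused by the attention layer itself.

## 3 Main Theorem

### 3.1 Worst-Case Error

We compare $Y=(y^1_1,\dots,y^m_1)$ with $Z=(Z^{y^1},\dots,Z^{y^m})$. For a sequence shorter than $m$, we use all its positions. Besides total variation, we use the Zolotarev distance
$$
\zeta_2(Y,Z)=\sup\big\{|\mathbb E\psi(Y)-\mathbb E\psi(Z)|:\ \psi\in C^2,\ \|\nabla^2\psi\|\le1\text{ everywhere}\big\}.
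$$

**Definition 3.1.** For $\beta\in(0,\infty]$, an *admissible configuration* consists of at most $s$ tokens as above and finite inverse temperatures $\beta_a\le\beta$. We denote by $\Delta_m$ and $\Delta_m^{\rm TV}$ the suprema of $\zeta_2(Y,Z)$ and $d_{\rm TV}(Y,Z)$ over admissible configurations.

### 3.2 Statement

**Theorem 3.1.** *Let $\Lambda=1+\min\{\beta^2,\log s\}$. There are absolute constants $c,C,C_0$ such that the following hold for all $H$, $m$ and $d\le n$.*

*(a) $\Delta_m\le Cm^7\min\{1,\Lambda^2/d\}$.*

*(b) If $\min\{\Lambda,n\}\ge C_0$, then some admissible configuration, with all $\|x^j\|=\sqrt n$ and all $\beta_a$ equal, satisfies*
$$
|\mathrm{Var}(y^1_1)-\mathrm{Var}(Z^{y^1})|\ge c\min\{1,\Lambda^2/d\}.
$$
*In particular, $\Delta_m\ge\frac c2\min\{1,\Lambda^2/d\}$.*

The next theorem keeps the weight variances bounded, as in [SKI25].

**Theorem 3.2.** *Fix $m$, $H$ and $\beta<\infty$, and let $r=\min\{s,n\}$. With constants depending only on $(m,H,\beta)$,*
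$$
c\min\Big\{1,\frac{\sqrt r}{d}\Big\}\le\Delta_1^{\rm TV}\le C\Big(\frac{\sqrt r}{d}\Big)^{1/10},
\qquad
c\min\Big\{1,\frac sd\Big\}\le\Delta_m^{\rm TV}\le C\,\frac sd\quad(m\ge2).
$$
*The upper bounds always hold. The lower bounds hold when $\min\{s,d\}\ge C_0$.*

For the architecture of [SKI25], we obtain the following answer.

**Corollary 3.3** (Growing sequence length). *Let $d=n\to\infty$ and $s=s(n)$, with $m$ and $H$ fixed. Each convergence below is uniform over admissible configurations.*

1. *For $\beta=\infty$, the bounded-Lipschitz distance between $Y$ and $Z$ tends to zero if and only if $\log s=o(\sqrt n)$.*
2. *For fixed $\beta<\infty$ and $m\ge2$, $d_{\rm TV}(Y,Z)\to0$ if and only if $s=o(n)$.*
3. *For fixed $\beta<\infty$ and $m=1$, $d_{\rm TV}(Y,Z)\to0$ for every $s(n)$. When $s\ge n$, the rate is no better than $n^{-1/2}$.*

**Example 3.1** (Frequent and rare words). The input in Theorem 3.1(b) comes from a vocabulary embedded independently and uniformly on the sphere. Each of $N_1$ frequent words occurs $R$ times, and each of $N_2$ rare words occurs once. Just below a critical inverse temperature of order $\sqrt{\log s}$, a few frequent words carry much of the attention, and the output has variance of order one. Just above it, attention spreads over many rare words, and the variance is small. The change takes place in a relative window of order $1/\log s$. A head of dimension $d$ perturbs its own temperature by a relative amount of order $d^{-1/2}$, so it blurs the transition unless $d\gg\log^2s$.

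**Remark 3.1.** When the $\beta_a$ are equal, neither variance in Theorem 3.1(b) depends on $H$. Also, $\mathrm{Var}(Z^{y^1})$ is the variance of the infinite-head limit of [HBSN20]. The lower bound therefore applies to that limit as well.

## 4 Proof Sketch of Theorem 3.1

Both bounds start from an exact representation. Let $\Gamma$ be the square root of $(\langle\xi_i,\xi_{i'}\rangle)_{i,i'\le m}$. For $w\in\mathbb R^{m\times n}$, let $A_a(w)\in\mathbb R^{m\times s}$ be the row-wise softmax of the scores $\beta_a(\Gamma w\xi_j)_i$.

**Lemma 4.1.** *Let $w_a\in\mathbb R^{m\times n}$ and $\Xi_a\in\mathbb R^{m\times d}$ be standard Gaussian, and let $\rho_a\sim(\chi^2_d/d)^{1/2}$. Take these variables and the $\tilde v_a$ to be independent, and put $S_a=\Xi_a\Xi_a^\top/d$. Then*
$$
Y\overset d=\frac1{\sqrt H}\sum_a\rho_aA_a(S_a^{1/2}w_a)\tilde v_a,\qquad
Z\overset d=\frac1{\sqrt H}\sum_aA_a(w_a)\tilde v_a .
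$$

*Proof.* The $m\times d$ matrix of queries has the law of $\Gamma\Xi_a$. The scores are then $\beta_a(\Gamma w'\xi_j)_i$ with $w'=\sqrt{n/d}\,\Xi_aW^{K,a}$. Given $\Xi_a$, the columns of $w'$ are i.i.d. $N(0,S_a)$. Let $\rho_a$ be the norm of the first row of $W^{O,a}$. Given that row, $((W^{O,a}W^{V,a}x^j)_1)_j$ has the law of $\rho_a\tilde v_a$. The formula for $Z$ follows by comparing covariances. ∎

For $m=1$, finite width thus replaces $\beta_a$ by $\beta_a\tau_a$, where $\tau_a\sim(\chi^2_d/d)^{1/2}$.

For the upper bound, $S_a-I$ is centered and has size $d^{-1/2}$. It suffices to bound two covariance derivatives of an expectation by $O(\Lambda)$ and $O(\Lambda^2)$. We write the test function as a linear combination of a log-concave partition of unity. Log-concavity bounds the second derivative of the mass of each piece from above. These second derivatives sum to zero, so the one-sided bounds suffice (Appendices A.2 and B.1).

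For the lower bound, we show that the limiting variance in Example 3.1 has a step of relative width $O(1/\Lambda)$. Applying the random temperature change about $1+d/\Lambda^2$ times erases this step. A single application must therefore change the variance somewhere by at least $c\min\{1,\Lambda^2/d\}$ (Appendices A.3 and B.2).

## 5 Discussion

### 5.1 Low-Rank Attention

Experiments in [SKI25, Appendix B.2] suggest convergence when $d=64$ is fixed and $H=n/d$ grows. By Lemma 4.1, the laws depend on $n$ only through the Gram matrix. Theorem 3.1(b) and Remark 3.1 therefore give, for every fixed $d$, one Gram matrix whose variance error persists as $n,H\to\infty$. On the other hand, Theorem 3.1(a) bounds the error by $O(1/d)$ at the length $s=4$ used there, uniformly in $H$. This is consistent with the agreement they observe.

### 5.2 Normalization

Normalizing the token norms does not remove the $\log^2s$ barrier, since our tokens already have equal norms. Normalizing the queries does remove it for a single output. If each $W^{Q,a}x^1$ is rescaled to have norm $\sqrt d\|\xi_1\|$, then $\tau_a=1$. Step 1 of Appendix B.1 then gives $\zeta_2(y^1_1,Z^{y^1})\le2/d$ for all lengths and temperatures.

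## 6 Conclusion

We determined the range of sequence lengths in which the hierarchical Gaussian law of [SKI25] describes an attention layer. At width $n$, it holds weakly at all temperatures up to $\exp(o(\sqrt n))$ tokens. At bounded inverse temperature, it holds in total variation for pairs of outputs up to $o(n)$ tokens. Neither range can be enlarged.

Our results concern worst-case inputs and a single layer. We did not optimize the dependence on $m$, and the constants are too large to give numerical predictions for particular models. For one output in total variation we identify the threshold but not the exact rate.

## References

[AMT26] A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of Tensor Programs. arXiv:2607.06290.

[BBH21] M. Brennan, G. Bresler, B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.

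[BL76] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[CCK15] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 2015.

[CFM04] D. Cordero-Erausquin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 2004.

[CLPR25] S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554.

[Der81] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

[GG25] A. Giorlandino, S. Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.

[HBSN20] J. Hron, Y. Bahri, J. Sohl-Dickstein, R. Novak. Infinite attention: NNGP and NTK for deep attention networks. ICML, 2020.

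[HCK25] T. Hayase, B. Collins, R. Karakida. Gaussian equivalence for self-attention: asymptotic spectral analysis of attention matrix. arXiv:2510.06685.

[HK26] T. Hayase, R. Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033.

[IO] M. Imaizumi, T. Otsu. Distributional approximation of M-estimators via Gaussian process maximizers. arXiv:2012.15678.

[Par26] H. Park. Beyond multiplicity correction: sharp retrieval thresholds for attention with correlated distractors. arXiv:2610.34682.

[SKI25] M. Sakai, R. Karakida, M. Imaizumi. Infinite-width limit of a single attention layer: analysis via Tensor Programs. NeurIPS, 2025. arXiv:2506.00846.

[Yan19] G. Yang. Tensor Programs I: wide feedforward or recurrent neural networks of any architecture are Gaussian processes. NeurIPS, 2019.

[Yan26] N. Yang. Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895.

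[ZL26] T. Zhu, J. Li. Infinite-width limit of Transformers via Tensor Programs. arXiv:2612.43392.

## A Mathematical Tools

### A.1 Basics

If $\tau\sim(\chi^2_d/d)^{1/2}$, then $\mathbb E\tau^2=1$, and hence
$$
2(1-\mathbb E\tau)=\mathbb E(\tau-1)^2\le\mathbb E(\tau^2-1)^2=2/d. \tag{1}
$$
For a probability vector $(q_i)_{i\le N}$, the indices with $\log(1/q_i)>\log N+x$ have total mass at most $e^{-x}$. Therefore
$$
\sum_iq_i\log^2q_i\le(\log N+2)^2. \tag{2}
$$

**Fact A.1** ([BL76, CFM04]). *Let $\mu=e^{-U}dx$ be a probability measure on $\mathbb R^D$, with $U$ smooth and $\nabla^2U\succeq I$. Put $\mathcal Lu=\Delta u-\langle\nabla U,\nabla u\rangle$.*

1. *For smooth $g\in L^2(\mu)$, $\mathrm{Var}_\mu g\le\mathbb E_\mu\|\nabla g\|^2$. In particular, $\mathrm{Cov}(\mu)\preceq I$.*
2. *For $u\in C_c^\infty$, $\mathbb E_\mu(\mathcal Lu)^2\ge\mathbb E_\mu\|\nabla^2u\|_F^2+\mathbb E_\mu\|\nabla u\|^2$.*
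3. *The space $\mathcal L(C_c^\infty)$ is dense in the mean-zero subspace of $L^2(\mu)$.*

The next lemma is the variance inequality of [CFM04], written without their assumption $\mathbb E_\mu\nabla g=0$.

**Lemma A.2.** *For such a measure $\mu$ and any polynomial $g$,*
$$
\mathrm{Var}_\mu g\le\|\mathbb E_\mu\nabla g\|^2+\tfrac12\mathbb E_\mu\|\nabla g-\mathbb E_\mu\nabla g\|^2 .
$$

*Proof.* Assume $\mathbb E_\mu g=0$. Let $u\in C_c^\infty$ and $k=\mathbb E_\mu\nabla u$. We integrate by parts, apply item 2, and then apply item 1 to each partial derivative of $u$. This gives
$$
\mathbb E_\mu g^2-\mathbb E_\mu(g+\mathcal Lu)^2
=2\mathbb E_\mu\langle\nabla g,\nabla u\rangle-\mathbb E_\mu(\mathcal Lu)^2
\le2\mathbb E_\mu\langle\nabla g,\nabla u\rangle-2\mathbb E_\mu\|\nabla u-k\|^2-\|k\|^2 .
$$
Completing squares separately in $k$ and $\nabla u-k$ bounds the right side by the claimed expression. By item 3, $\mathbb E_\mu(g+\mathcal Lu)^2$ can be made arbitrarily small. ∎

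### A.2 Gaussian Comparison

**Proposition A.3.** *Let $z_1,\dots,z_N\in\mathbb R^D$ have norms at most $B$. Put $F(w)=\log\sum_Je^{\langle z_J,w\rangle}$ and $L=1+\min\{B^2,\log N\}$. Suppose $\varphi$ is smooth and satisfies, at every point and for every direction $h$,*
$$
|\varphi|\le1,\qquad(\partial_h\varphi)^2\le\partial_h^2F,\qquad|\partial_h^2\varphi|\le\partial_h^2F. \tag{3}
$$
*For symmetric $M$ with $\|M\|\le1$ and $w\sim N(0,I_D)$, let $G(t)=\mathbb E\varphi((I+tM)^{-1/2}w)$. Then $|G'(0)|\le CL$ and $|G''(0)|\le CL^2$.*

*Proof.* **Step 1: a log-concave partition of unity.** Let $\pi_J(w)=e^{\langle z_J,w\rangle-F(w)}$. Note that $\partial_h^2F$ is the variance of $\langle z_J,h\rangle$ under $\pi$. For $\iota=(J,\pm)$, define
$$
f_\iota=\tfrac12\pi_J\,(1\pm\varphi/2).
$$
Then $\sum_\iota f_\iota=1$ and $\varphi=2\sum_J(f_{J,+}-f_{J,-})$. Since $1\pm\varphi/2\ge1/2$, condition (3) gives
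$$
\partial_h^2\log f_\iota\le-\partial_h^2F+|\partial_h^2\varphi|\le0 .
$$
Let $q_\iota(t)=\mathbb Ef_\iota((I+tM)^{-1/2}w)$. From now on, $q_\iota$ and its derivatives are evaluated at $t=0$. It suffices to show that $\sum|q_\iota'|\le CL$ and $\sum|q_\iota''|\le CL^2$.

Let $\mu_\iota$ have density $f_\iota/q_\iota$ with respect to $N(0,I_D)$. Fact A.1 applies to $\mu_\iota$. Denote its mean by $\bar w_\iota$ and its covariance by $\Sigma_\iota\preceq I$. Integration by parts gives
$$
\bar w_\iota=\mathbb E_{\mu_\iota}\nabla\log f_\iota,\qquad
e_\iota:=\mathbb E_{\mu_\iota}\|w\|^2-D=\mathbb E_{\mu_\iota}\langle w,\nabla\log f_\iota\rangle .
$$

**Step 2: moment bounds.** We claim that
$$
\sum_\iota q_\iota\big(\|\bar w_\iota\|^4+e_\iota^2\big)\le CL^2. \tag{4}
$$
We have $\|\nabla\log f_\iota\|\le2B+\|\nabla\varphi\|\le3B$, so $\|\bar w_\iota\|\le3B$. By Jensen's inequality,
$$
e^{\|\bar w_\iota\|^2}\le\mathbb E_{\mu_\iota}e^{\langle\bar w_\iota,w\rangle}\le e^{\|\bar w_\iota\|^2/2}/q_\iota ,
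$$
so also $\|\bar w_\iota\|^2\le2\log(1/q_\iota)$. With (2), these two bounds control the first term of (4).

For the second term, let $v(w)=w^\top\nabla^2F(w)w$. Jensen's inequality and (3) give
$$
\sum_\iota q_\iota e_\iota^2\le\mathbb E\sum_\iota f_\iota\langle w,\nabla\log f_\iota\rangle^2\le4\,\mathbb Ev(w).
$$
Now $v(w)$ is the variance of $\log\pi_J$ under $\pi$, so $v\le(\log N+2)^2$ by (2). Also,
$$
\mathbb Ev\le\sum_\iota q_\iota\mathbb E_{\mu_\iota}\langle z_J,w\rangle^2\le B^2(1+9B^2).
$$
This proves (4).

**Step 3: the derivatives.** We have $q_\iota(t)=\det(I+tM)^{1/2}\,\mathbb E[f_\iota(w)e^{-tw^\top Mw/2}]$. Hence
$$
(\log q_\iota)'=\tfrac12\mathrm{tr}\big(M(I-\Sigma_\iota)\big)-\tfrac12\bar w_\iota^\top M\bar w_\iota,\qquad
(\log q_\iota)''=\tfrac14\mathrm{Var}_{\mu_\iota}(w^\top Mw)-\tfrac12\mathrm{tr}M^2 .
$$
The matrix $I-\Sigma_\iota$ is positive semidefinite and has trace $\|\bar w_\iota\|^2-e_\iota$. Therefore $|(\log q_\iota)'|\le\|\bar w_\iota\|^2+|e_\iota|$, and (4) gives $\sum|q_\iota'|\le CL$.

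By Lemma A.2,
$$
\mathrm{Var}_{\mu_\iota}(w^\top Mw)\le4\|M\bar w_\iota\|^2+2\,\mathrm{tr}(M\Sigma_\iota M)\le4\|\bar w_\iota\|^2+2\,\mathrm{tr}M^2 .
$$
Thus $(\log q_\iota)''\le\|\bar w_\iota\|^2$, and
$$
q_\iota''\le q_\iota\big[\|\bar w_\iota\|^2+(\|\bar w_\iota\|^2+|e_\iota|)^2\big].
$$
Since $\sum q_\iota''=0$, we conclude from (4) that $\sum|q_\iota''|=2\sum(q_\iota'')_+\le CL^2$. ∎

**Lemma A.4** (Wishart averaging). *Let $w\in\mathbb R^{m\times n}$ and $S$ be as in Lemma 4.1, let $\varphi$ be measurable with $|\varphi|\le1$, and put $G(P)=\mathbb E\varphi(P^{-1/2}w)$. Suppose that for some $L\ge1$,*
$$
|\partial_MG(P)|\le L\|M\|,\qquad|\partial_M^2G(P)|\le L^2\|M\|^2
$$
*for all symmetric $M$ and all $I/2\preceq P\preceq2I$. Then $|\mathbb E\varphi(S^{1/2}w)-\mathbb E\varphi(w)|\le Cm^2L^2/d$.*

*Proof.* Put $E=S-I$. If $\|E\|\le1/2$, then $I/2\preceq S^{-1}\preceq2I$ and $S^{-1}-I=-E+S^{-1}E^2$. Taylor's formula gives
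$$
\big|\mathbb E[\varphi(S^{1/2}w)\mid S]-G(I)+\partial_EG(I)\big|\le CL^2\|E\|^2 .
$$
The same bound holds if $\|E\|>1/2$, because the left side is at most $2+L\|E\|$. Now take expectations, using $\mathbb EE=0$ and $\mathbb E\|E\|_F^2=m(m+1)/d$. ∎

The substitution $w\mapsto P^{-1/2}w$ reduces derivatives at $P$ to derivatives at $I$. It preserves (3), and it multiplies $B$ and $\|M\|$ by at most $2$. Hence Proposition A.3 verifies the hypothesis of Lemma A.4, with $CL$ in place of $L$.

For an arbitrary measurable $\varphi:\mathbb R^D\to[-1,1]$, the two derivatives in Proposition A.3 equal $-\frac12\mathbb E[\varphi X]$ and $\frac14\mathbb E[\varphi(X^2-\mathbb EX^2)]$, where $X=w^\top Mw-\mathrm{tr}M$. Since $\mathbb EX^2\le2D$, Lemma A.4 always applies with $L=C\sqrt{mn}$. Thus, for every number $n$ of columns,
$$
d_{\rm TV}(S^{1/2}w,w)\le Cm^3n/d. \tag{5}
$$

### A.3 Random Changes of Temperature

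**Lemma A.5.** *Let $V:(0,\infty)^H\to[0,1]$ be measurable. Suppose $|V(t_1\mathbf 1)-V(t_2\mathbf 1)|\ge\eta>0$, where $t_2=e^\delta t_1$ and $0<\delta\le1/2$. Let the $\tau_a$ be i.i.d. $(\chi^2_d/d)^{1/2}$, and put $A=\sqrt{8H/\eta}$. Then some $(\beta_a)\in(0,At_2]^H$ satisfies*
$$
\big|\mathbb EV((\beta_a\tau_a)_a)-V((\beta_a)_a)\big|\ge c_{\eta,H}\min\{1,1/(d\delta^2)\}.
$$

*Proof.* Let $\varepsilon$ be the supremum of the left side over the box $(0,At_2]^H$. Let $T_k$ be the coordinatewise product of $k$ independent copies of $(\tau_a)_a$. Each squared coordinate of $T_k$ is a nonnegative martingale with mean one. By the maximal inequality, the walk $t_iT_k$ ever leaves the box with probability at most $H/A^2=\eta/8$. Stopping at the exit time and telescoping gives
$$
|\mathbb EV(t_iT_k)-V(t_i\mathbf 1)|\le k\varepsilon+\eta/8\qquad(i=1,2).
$$
We obtain $t_2T_k$ from $t_1T_k$ by multiplying each of the $kH$ factors by $e^{\delta/k}$. For one factor, the Kullback–Leibler divergence is $\frac d2(e^{2\delta/k}-1-2\delta/k)\le2d\delta^2/k^2$. Pinsker's inequality gives $d_{\rm TV}(t_1T_k,t_2T_k)\le\delta\sqrt{Hd/k}$. Therefore
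$$
\eta\le2k\varepsilon+\eta/4+\delta\sqrt{Hd/k}.
$$
Taking $k=\lceil16Hd\delta^2/\eta^2\rceil$ yields $\varepsilon\ge\eta/(4k)$. ∎

## B Remaining Proofs

### B.1 Proof of Theorem 3.1(a)

Both $Y$ and $Z$ are centered and have expected squared norm at most $m$, so $\zeta_2(Y,Z)\le m$. For the other bound, fix $\psi$ with $\|\nabla^2\psi\|\le1$. By Gaussian smoothing, we may assume that $\psi$ is smooth with bounded derivatives of every order at least two.

We replace the heads in Lemma 4.1 one at a time. Let $Y'$ be the contribution of the other heads, and drop the index $a$. The vector $\tilde v$ is centered and independent of everything else. For a deterministic matrix $E$ with rows $E_i$,
$$
\mathbb E\|E\tilde v\|^2\le\sum_i\|E_i\|_1^2. \tag{6}
$$

**Step 1: removing $\rho$.** The function $t\mapsto\mathbb E\psi(Y'+tH^{-1/2}A(S^{1/2}w)\tilde v)$ has derivative zero at $t=0$. By (6), its second derivative is bounded by $m/H$. Expanding at $t=1$ and using (1), we see that replacing $\rho$ by $1$ costs at most $2m/(Hd)$.

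**Step 2: removing $S$.** Define
$$
\varphi_0(w)=H\,\mathbb E_{Y',\tilde v}\big[\psi(Y'+H^{-1/2}A(w)\tilde v)-\psi(Y')\big],\qquad
F(w)=\sum_{i\le m}\log\sum_je^{\beta_a(\Gamma w\xi_j)_i}.
$$
The rows of $\Gamma$ have norm at most one. Expanding the product of the $m$ sums shows that $F$ has the form in Proposition A.3, with $N\le s^m$ and $B=m\beta_a$.

Let $v_i$ be the variance of $j\mapsto\beta_a(\Gamma h\xi_j)_i$ under the $i$th row $A_i$ of $A(w)$. Differentiating the softmax gives
$$
\partial_h^2F=\sum_iv_i,\qquad\|\partial_hA_i\|_1\le\sqrt{v_i},\qquad\|\partial_h^2A_i\|_1\le2v_i .
$$
Since $\tilde v$ is centered, we may subtract $\nabla\psi(Y')$ from $\nabla\psi$ in every first-order term. Then (6) and the Cauchy–Schwarz inequality give
$$
|\varphi_0|\le m/2,\qquad|\partial_h\varphi_0|\le(m\,\partial_h^2F)^{1/2},\qquad|\partial_h^2\varphi_0|\le(1+2\sqrt m)\,\partial_h^2F .
$$
Thus $\varphi_0/(3m)$ satisfies (3), and $L\le m^2\Lambda$. By Lemma A.4, replacing $S$ by $I$ costs at most $Cm^7\Lambda^2/(Hd)$. Summing over the heads completes the proof. ∎

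### B.2 Proof of Theorem 3.1(b)

Let $b$ be large and assume $n\ge b^4$. Below, $o(1)$ refers to $b\to\infty$, uniformly in such $n$.

#### B.2.1 Spherical Estimates

Let $U$ be $\sqrt n$ times one coordinate of a uniform unit vector in $\mathbb R^n$. Denote its density by $\varrho$, and put $\bar\varrho(z)=\mathrm P(U>z)$ and $\Psi(\lambda)=\mathbb Ee^{\lambda U}$. The even moments of $U$ are at most the Gaussian ones, so $1\le\Psi(\lambda)\le e^{\lambda^2/2}$.

The function $-(\log\varrho)'(z)=(n-3)z/(n-z^2)$ is at least $z/2$ on $[0,\sqrt n)$ and at most $2z$ on $[0,\sqrt{n/2}]$. Integrating these bounds gives, for $x\ge0$ and $z\le b$,
$$
\bar\varrho(b+x)\le e^{-bx/2}\bar\varrho(b),\qquad
\varrho(z)\le e^{2b(b-z)}\varrho(b),\qquad
\bar\varrho(b)\ge\varrho(b)\int_0^{1/b}e^{-3bt}dt\ge\frac{\varrho(b)}{4b}. \tag{7}
$$
They also give $\varrho(0)\ge1/4$, and hence $\varrho(z)\ge e^{-z^2}/4$ on $[0,\sqrt{n/2}]$. Since $\bar\varrho(z)\ge\varrho(z+1)$ for $z\ge0$, we get $\bar\varrho(b)\ge e^{-2b^2}$ and $\bar\varrho(3b)\ge e^{-10b^2}$. By convexity of $\log\Psi$, for $\lambda\ge50b$,
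$$
(\log\Psi)'(\lambda)\ge\frac{\log\Psi(\lambda)}\lambda\ge3b-\frac{10b^2}\lambda\ge2b. \tag{8}
$$

#### B.2.2 The Phase Transition

Take the random input of Example 3.1 with
$$
\lambda_0=100b,\quad N_1=\lfloor1/\bar\varrho(b)\rfloor,\quad N_2=\lceil e^{10^5b^2}\rceil,\quad R=\lceil N_2\Psi(\lambda_0)e^{-\lambda_0b}\rceil .
$$
Its length is $N_1R+N_2\le e^{Cb^2}$.

Suppose word $j$ has score $\lambda U_j$, where the $U_j$ are i.i.d. copies of $U$. Let $\pi_j$ be the total attention on all occurrences of word $j$, and put $\Pi(\lambda)=\mathbb E\sum_j\pi_j^2\in[0,1]$.

**Lemma B.1.** *There is an absolute constant $K$ such that, for large $b$, we have $\Pi\ge1/64$ on $[50b,\lambda_0]$ and $\Pi\le10^{-3}$ on $[\lambda_0+K/b,200b]$.*

*Proof.* Let $\lambda\in[50b,200b]$. The softmax denominator divided by $Re^{\lambda b}$ is
$$
\sum_{j\text{ frequent}}e^{\lambda(U_j-b)}+\omega(\lambda)X,\qquad
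\omega(\lambda)=\frac{N_2\Psi(\lambda)}{Re^{\lambda b}},\qquad
X=\frac{\sum_{j\text{ rare}}e^{\lambda U_j}}{N_2\Psi(\lambda)} .
$$
By (8) and the choice of $R$, we have $\omega(\lambda_0)\in[1/2,1]$ and $(\log\omega)'\ge b$. Also $\mathbb EX=1$ and $\mathrm{Var}X\le\Psi(2\lambda)/N_2=o(1)$. Hence $X\in[1/2,2]$ with probability $1-o(1)$.

First let $\lambda\le\lambda_0$, so that $\omega\le1$. Exactly one frequent word has $U_j>b$ with probability $e^{-1}+o(1)$. By (7),
$$
\mathbb E\sum_{j\text{ frequent}}e^{\lambda(U_j-b)}1\{U_j\le b\}\le\frac{N_1\varrho(b)}{\lambda-2b}\le\frac1{12}.
$$
So with probability at least $1/4$, there is exactly one such word, this sum is at most $1$, and $X\le2$. That word then has $\pi_j\ge1/4$, which gives $\Pi\ge1/64$.

Next let $\lambda\ge\lambda_0+K/b$, so that $\omega\ge e^K/2$. By (7), all frequent words satisfy $U_j\le b+K/(400b)$ outside an event of probability at most $e^{-K/800}$. If also $X\ge1/2$, each frequent word has $\pi_j\le4e^{-K/2}$, so their squared weights sum to at most $4e^{-K/2}$. On $\{X\ge1/2\}$, the rare words contribute at most $4\Psi(2\lambda)/N_2$ to $\Pi$. Therefore $\Pi\le e^{-K/800}+4e^{-K/2}+o(1)$, and a large $K$ suffices. ∎

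#### B.2.3 From the Transition to the Variance

Give word $j$ the score $t\langle w,\xi_j\rangle$, where $w\sim N(0,I_n)$, and define
$$
V_\xi(t)=\mathbb E_w\Big\|\sum_j\pi_j\xi_j\Big\|^2,\qquad V(t)=\mathbb E_\xi V_\xi(t)\in[0,1].
$$
If all $\beta_a=t$, then Lemma 4.1 gives, for each realization of the embeddings and every $H$,
$$
\mathrm{Var}(Z^{y^1})=V_\xi(t),\qquad\mathrm{Var}(y^1_1)=\mathbb E_\tau V_\xi(t\tau). \tag{9}
$$

The variables $U_j=\sqrt n\langle w,\xi_j\rangle/\|w\|$ are i.i.d. copies of $U$ and are independent of $w$. Given $w$ and all the $U_j$, the components of the distinct embeddings orthogonal to $w$ are independent and centered. The conditional mean of $\|\sum\pi_j\xi_j\|^2$ is therefore
$$
\sum_j\pi_j^2+\frac1n\Big[\Big(\sum_j\pi_jU_j\Big)^2-\sum_j\pi_j^2U_j^2\Big].
$$
The bracket is at most $\max_jU_j^2$ in absolute value, and $\mathbb E\max_jU_j^2\le Cb^2$. Hence, uniformly in $t$,
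$$
V(t)=\mathbb E\,\Pi(t\|w\|/\sqrt n)+o(1).
$$

By (1) and $n\ge b^4$, we have $|\|w\|/\sqrt n-1|\le50/b^2$ with probability at least $1-10^{-3}$. Lemma B.1 then gives, for $K'=100+K$ and large $b$,
$$
V(\lambda_0e^{-K'/b^2})-V(\lambda_0e^{K'/b^2})\ge\frac{0.999}{64}-0.002-o(1)\ge\frac1{100}.
$$
Apply Lemma A.5 in one variable with $\delta=2K'/b^2$. It provides $t\le Cb$ with
$$
|\mathbb EV(t\tau)-V(t)|\ge c\min\{1,b^4/d\}.
$$
By Fubini's theorem, the same inequality holds for $V_\xi$ for some realization of the embeddings.

Finally, take $b^2=c_1\min\{\beta^2,\log s,\sqrt n\}$ with a small absolute constant $c_1$. Then $n\ge b^4$, the length is at most $s$, and $t\le\beta$. The hypothesis $\min\{\Lambda,n\}\ge C_0$ makes $b$ large. Since $n\ge d$, we have $\min\{1,b^4/d\}\ge c\min\{1,\Lambda^2/d\}$. Now (9) proves the variance bound, and the test function $\psi(y)=y_1^2/2$ gives the bound on $\Delta_m$. ∎

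### B.3 Proof of Theorem 3.2

In this section, constants and the symbol $\lesssim$ may depend on $(m,H,\beta)$.

#### B.3.1 Upper Bounds

In Lemma 4.1, we may restrict the rows of $w_a$ to the span of the tokens, which has dimension at most $s$. Also, $\tilde v_a$ is a linear image of a standard Gaussian vector in that span. Applying (5) to $S_a^{1/2}w_a$ and $\rho_a\tilde v_a$ in each head gives $\Delta_m^{\rm TV}\lesssim s/d$.

Now let $m=1$ and $\kappa=\sqrt r/d$. We may assume $\kappa\le1$ and that there are exactly $s$ tokens. Since the heads are independent, it suffices to treat one head. Put $z_j=\beta_a\|\xi_1\|\xi_j$ and $\pi_j(w)\propto e^{\langle z_j,w\rangle}$, and define
$$
u(w)=\sum_j\pi_jz_j,\qquad\Sigma(w)=\nabla u(w)=\frac12\sum_{j,k}\pi_j\pi_k(z_j-z_k)(z_j-z_k)^\top .
$$
Let $\Sigma_0=\Sigma(0)$, $\Phi=\|\Sigma_0\|_F$ and $\lambda=\|\Sigma_0\|$. Let $e$ be a top unit eigenvector of $\Sigma_0$.

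Given the scores and $\rho$, the head is a scalar Gaussian. By (5) with $m=n=1$, removing $\rho$ costs $O(1/d)$. If $\Sigma_0=0$, the attention is uniform and we are done. Otherwise, up to a common scale, it remains to compare $\|u(\tau w)\|g$ with $\|u(w)\|g$, where $g\sim N(0,1)$ is independent.

**Step 1: sensitivity.** For $t\in[0,2]$, the function $\log(s\pi_j(tw))$ is $4\beta$-Lipschitz and has mean in $[-2\beta^2,0]$. By Gaussian concentration, $s\pi_j(tw)$ has bounded moments of every fixed positive or negative order. Both $\|\Sigma\|_F^2$ and $w^\top\Sigma w$ expand into sums of nonnegative terms. Hölder's inequality, applied term by term, gives
$$
\mathbb E\|\Sigma(tw)\|_F^2\lesssim\Phi^2,\qquad\mathbb E\,w^\top\Sigma(tw)w\lesssim\mathrm{tr}\,\Sigma_0\le\sqrt r\,\Phi .
$$
We have $\frac{d}{dt}u(tw)=\Sigma(tw)w$ and $\|\Sigma w\|^2\le\|\Sigma\|_F\,w^\top\Sigma w$. With (1), this yields
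$$
\mathbb E\big[\|u(\tau w)-u(w)\|\,1\{\tau\le2\}\big]\lesssim r^{1/4}\Phi/\sqrt d=\sqrt\kappa\,\Phi. \tag{10}
$$

**Step 2: anti-concentration.** Let $\varepsilon\in(0,1]$ and $\nu=(\|u\|^2+\lambda^2)^{1/2}$. Gaussian integration by parts for the vector field $\Sigma_0u/\nu$ gives
$$
\mathbb E\frac{\mathrm{tr}(\Sigma_0\Sigma)}\nu=\mathbb E\frac{w^\top\Sigma_0u}\nu+\mathbb E\frac{u^\top\Sigma_0\Sigma u}{\nu^3}\le\mathbb E\|\Sigma_0w\|+\mathbb E\|\Sigma\|\lesssim\Phi .
$$
For the vector field $e\arctan(\langle u,e\rangle/(\varepsilon\lambda))$, it gives
$$
\mathbb E\frac{\varepsilon\lambda\,e^\top\Sigma e}{\varepsilon^2\lambda^2+\langle u,e\rangle^2}\le\frac\pi2 .
$$
Put $X_1=\mathrm{tr}(\Sigma_0\Sigma)/\Phi^2$ and $X_2=e^\top\Sigma e/\lambda$. Consider the events $\mathcal E_1=\{\nu\le\varepsilon\Phi\}$ and $\mathcal E_2=\{|\langle u,e\rangle|\le\varepsilon\lambda\}$. The last two displays show that $\mathbb E[X_i1_{\mathcal E_i}]\lesssim\varepsilon$.

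Each $X_i$ is a deterministic convex combination of the variables $s^2\pi_j\pi_k$, so $\mathbb EX_i^{-1}\lesssim1$ by Jensen's inequality. The Cauchy–Schwarz inequality gives $\mathrm P(\mathcal E_i)\lesssim\sqrt\varepsilon$. Outside both events, $\varepsilon\Phi<\nu\le2\|u\|/\varepsilon$. Hence
$$
\mathrm P(\|u\|\le\varepsilon^2\Phi/2)\lesssim\sqrt\varepsilon. \tag{11}
$$

We have $d_{\rm TV}(N(0,\sigma^2),N(0,\sigma'^2))\le C|\sigma'/\sigma-1|$ and $\mathrm P(\tau>2)\le2/d$. So (10) and (11) bound the total variation distance by a constant times $1/d+\sqrt\varepsilon+\sqrt\kappa/\varepsilon^2$. The choice $\varepsilon=\kappa^{1/5}$ gives $\Delta_1^{\rm TV}\lesssim\kappa^{1/10}$. ∎

#### B.3.2 Lower Bounds

Let $k=\lfloor r/7\rfloor$, and take orthonormal vectors $e_0,\dots,e_k\in\mathbb R^n$. Put
$$
\gamma_0=\min\{1/2,\ \beta/(14\sqrt H)\},\qquad k'=\lceil2ke^{\gamma_0^2/2}\rceil .
$$
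For a parameter $\ell\in(0,1]$, let the vectors $\sqrt2\,\xi_j$ be
$$
\ell e_0\ \text{(once)},\qquad\ell e_0\pm e_i\ \ (i\in[k]),\qquad-\ell e_0\ \text{($k'$ times)}.
$$
There are at most $7k\le s$ tokens.

In the limit law, the first query of a head has scores $\gamma\langle w,\sqrt2\xi_j\rangle$, where $\gamma=\beta_a\|\xi_1\|/\sqrt2$. Write $w_i=\langle w,e_i\rangle$ and $u(w)=\sqrt2\sum_j\pi_j\xi_j$. Direct summation gives
$$
u(w)=\ell\tanh(\theta+\gamma\ell w_0)\,e_0+u_\perp,\qquad
\theta=\frac12\log\frac{1+2\sum_{i=1}^k\cosh(\gamma w_i)}{k'},
$$
where $u_\perp\perp e_0$ and $\|u_\perp\|^2\le k^{-2}\sum_{i=1}^k\sinh^2(\gamma w_i)$. By Markov's and Chebyshev's inequalities, uniformly over $\gamma,\ell\le1$,
$$
\|u_\perp\|=O_{\rm P}(k^{-1/2}),\qquad\theta=\frac{\gamma^2-\gamma_0^2}4+O_{\rm P}(k^{-1/2}). \tag{12}
$$
We compare $\gamma=\gamma_0$ with $\gamma=\gamma_0e^\delta$, where $\delta\le1/2$. At the second value, $(\gamma^2-\gamma_0^2)/4\in[\gamma_0^2\delta/2,1/4]$. Let $K$ be a large constant.

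**One output.** Take $\ell=k^{-1/4}$, $\xi_1=(\ell e_0+e_1)/\sqrt2$ and $\delta=Kk^{-1/4}$. Put $X=Z^{y^1}$ and $\sigma=\|u(w)\|$. By (12), $\sqrt k\sigma=O_{\rm P}(1)$ at $\gamma_0$, whereas $\sqrt k\sigma\ge\gamma_0^2K/4-O_{\rm P}(1)$ at $\gamma_0e^\delta$.

**Two outputs.** Take $\ell=1$, $\xi_1=-\xi_2=e_0/\sqrt2$ and $\delta=Kk^{-1/2}$. The two queries have opposite scores. Put $X=Z^{y^1}+Z^{y^2}$ and $\sigma=\|u(w)+u(-w)\|$. Since $\theta$ is even in $w$,
$$
\langle u(w)+u(-w),e_0\rangle=\frac{2\sinh(2\theta)}{\cosh(2\theta)+\cosh(2\gamma w_0)} .
$$
By (12), $\sqrt k\sigma=O_{\rm P}(1)$ at $\gamma_0$. At $\gamma_0e^\delta$, the denominator is $O_{\rm P}(1)$, and $\sqrt k$ times the absolute value of the numerator is at least $2\gamma_0^2K-O_{\rm P}(1)$.

**Conclusion.** In both cases, $X$ is centered Gaussian given the scores, and its variance is the average of $\sigma^2/2$ over the heads. Define
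$$
V(\beta_1,\dots,\beta_H)=\mathrm P(|X|\le K_1k^{-1/2}).
$$
Choose $K_1$ large, then $K$ large, and then $k$ large. Then $V\ge3/4$ when all heads have $\gamma=\gamma_0$, and $V\le1/4$ when all have $\gamma=\gamma_0e^\delta$. Lemma A.5 with $\eta=1/2$ gives inverse temperatures $\beta_a\le14\sqrt H\gamma_0\le\beta$ such that
$$
|\mathbb EV((\beta_a\tau_a)_a)-V((\beta_a)_a)|\ge c\min\{1,1/(d\delta^2)\}.
$$
By Lemma 4.1, the first term is the probability of the corresponding finite-width event when every $\rho_a$ is replaced by $1$. Each head contributes a scalar to this event, so restoring the $\rho_a$ costs $O(1/d)$ by (5). This cost is absorbed when $\min\{s,d\}\ge C_0$.

We obtain the lower bounds $c\min\{1,\sqrt r/d\}$ for $m=1$ and $c\min\{1,r/d\}$ for $m\ge2$. Since $n\ge d$, the latter equals $c\min\{1,s/d\}$. ∎

### B.4 Proof of Corollary 3.3

Items 2 and 3 follow from Theorem 3.2 with $d=n$. For item 1, let $d_{\rm BL}$ denote the bounded-Lipschitz distance. Gaussian smoothing of a Lipschitz function gives $d_{\rm BL}\le C_m\zeta_2^{1/2}$, so Theorem 3.1(a) proves sufficiency.

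By Lemma 4.1, $y^1_1$ and $Z^{y^1}$ have fourth moments at most $9$. Testing with $\min\{y_1^2,A^2\}$ shows that their variances differ by at most $C(A^2d_{\rm BL}+A^{-2})$ for every $A\ge1$. A variance gap bounded away from zero therefore keeps $d_{\rm BL}$ bounded away from zero, and Theorem 3.1(b) proves necessity. ∎
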